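# SHARP LIMITS ON THE RATIO TEST IN THE ELLIPSOIDAL PROJECTION METHOD FOR SYMMETRIC VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The practical version of the ellipsoidal projection method of Baek and Ahn follows each ellipsoidal step by a fraction $\theta$ of a ratio test step. This paper shows that the added step can destroy convergence, and determines how much of it can be kept. We consider gradients of $L$-smooth strongly convex $C^2$ functions on irredundantly described polytopes in $R^n$, $n\ge3$, with stepsize $\gamma\le 1/L$. A constant $\theta$ is always safe if and only if the polytope has no obtuse dihedral angle. For the class of nondegenerate Euclidean projection problems, the exact condition is $\theta\le\min\{\gamma,1/\sqrt{n-1}\}$. On simple polytopes, fractions $\theta_k\le4/k$ guarantee convergence with error $O(k^{-2})$. Examples in $R^4$ and $R^3$ show that neither the constant 4 nor the exponent 2 can be increased.

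## 1. Introduction

Let $K\subset R^n$ be a polytope and let $f$ map $K$ into $R^n$. A point $x^*\in K$ solves the variational inequality $VI(K,f)$ when

$$f(x^*)^T(x-x^*)\ge0\quad\forall x\in K.$$

The problem is called symmetric when $f$ is a gradient. Its simplest instance, $f(x)=x-c$, asks for the Euclidean projection of $c$ onto $K$.

For smooth strongly monotone $f$, the projection method converges for small stepsizes (Dafermos [5]), at the price of one quadratic program per iteration. Baek and Ahn [2] replaced this program by a closed-form projection onto an inscribed ellipsoid of the kind used by Dikin [6] and Barnes [3]. Since the radius of the ellipsoid may be small, they also gave a practical version with a ratio test, which they credit largely to Fukushima.

Write $K=\{x\mid s_i(x)=a_i^Tx-b_i\ge0\ \forall i\}$ with $\|a_i\|=1$, and put $Q=\sum_i a_ia_i^T/s_i^2$. At an interior point $x=x^k$, with $f=f(x^k)$, the iteration is as follows:

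$$(1)\qquad\begin{aligned}
&q=x-\gamma f\\
&\text{If } q\in\operatorname{int}(K)\ \text{ then }\ x^{k+1}=q\\
&\text{else }\ \alpha=\sqrt{f^TQ^{-1}f},\qquad y=x-\gamma(I+\gamma\alpha Q)^{-1}f,\\
&\qquad\ \bar t=\max\{t\mid y+t(q-y)\in K\},\qquad x^{k+1}=y+\theta_k\bar t\,(q-y).
\end{aligned}$$

The original version has $\theta_k=0$. The practical version has a constant $\theta_k=\theta\in(0,1)$, called $\gamma_0$ in [2]. We allow any $\theta_k\in[0,1)$. The scaling matrix $G$ of [2] has been removed by the substitution $x\mapsto G^{1/2}x$, so lengths and angles are those of the $G$-norm.

It is asserted in [2] that both versions converge linearly when $\gamma$ is small enough. However, the number $\delta$ in Lemma 1 of [2] depends on the iterate and on $\gamma$. The argument therefore does not supply one stepsize for the whole sequence.

Convergence of a feasible descent method to a wrong point is a classical danger (Wolfe [11]). The closest results we know concern affine scaling for linear programs. There, step fractions up to $2/3$ are safe (Tsuchiya and Muramatsu [10]), while $0.999$ can fail on a degenerate problem (Mascarenhas [8]). First-order affine scaling for nonlinear objectives has been analyzed under primal nondegeneracy by Gonzaga and Carlos [7] and by Tseng, Bomze and Schachinger [9]. All these methods move along the scaled direction. The ratio test in (1) moves in a different direction, and we shall see that it fails without any degeneracy.

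We obtain three sharp limits for symmetric problems, under the assumptions stated at the end of this section.

* **Polytopes.** If $K$ has no obtuse dihedral angle, the method always converges to the solution (Proposition 1). Such a $K$ is an orthogonal product of simplices (Coxeter [4]). Every other polytope carries a projection problem on which, for each $\theta$, a fixed open set of starting points is led to a wrong point for all sufficiently small $\gamma$ (Proposition 3). This disproves the convergence claim of Section 6 of [2].

* **Constant fractions.** Fix $\gamma$, $\theta$ and a symmetric positive definite $M$. The method solves every nondegenerate problem with $f(x)=M(x-c)$, from every starting point, if and only if
$$(2)\qquad M=\beta I\ \text{ for some }\beta>0,\quad\text{and}\quad\theta\le\min\{\gamma\beta,\ 1/\sqrt{n-1}\}$$
(Propositions 2 and 4). Thus reducing $\gamma$ can only shrink the safe range of $\theta$.

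* **Diminishing fractions.** On simple polytopes, $\theta_k\le4/k$ guarantees $\|x^k-x^*\|=O(k^{-2})$ (Proposition 6). This covers the original version. The rate is attained on a box in $R^3$, and positive fractions with $\liminf k\theta_k>4$ can fail in $R^4$ (Proposition 7).

Throughout, $n\ge3$, $K$ is bounded, none of its inequalities is redundant, and $x^0\in\operatorname{int}(K)$. Also $f=\nabla F$, where $F$ is $C^2$ and $\sigma I\preceq\nabla^2F\preceq LI$ on $K$ with $\sigma>0$. The stepsize satisfies $0<\gamma\le1/L$.

## 2. The ellipsoidal step near a face

We drop the index $k$ when possible and mark the next iterate by $+$. Define $\alpha$ and $y$ as in (1), whichever branch is taken, and put

$$d=x-y,\qquad z_i=\frac{a_i^Td}{s_i},\qquad \pi_i=\frac{\alpha z_i}{s_i},\qquad v=\sum_i\pi_ia_i=\alpha Qd.$$

The definition of $y$ says that $f=d/\gamma+v$. Multiplying by $d$ and using the Cauchy–Schwarz inequality, we get

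$$(3)\qquad \|d\|^2/\gamma+\alpha\|z\|^2=f^Td\le\alpha\|z\|.$$

Hence $\|z\|<1$ and $\|d\|\le\gamma\|f\|$. Since $q-y=-\gamma v$,

$$(4)\qquad s_i(y)=s_i(1-z_i),\qquad x^+=x-d-\tau v,\qquad 0\le\tau\le\gamma.$$

In a *full step* $x^+=q$ we have $\tau=\gamma$. In any other step,

$$(5)\qquad \tau=\theta_k\min_{i:\,a_i^Tv>0}\frac{s_i(1-z_i)}{a_i^Tv},\qquad s_i^+\ge(1-\theta_k)(1-z_i)s_i\quad\forall i.$$

A constraint attaining the minimum is called *blocking*. For such a constraint the last inequality is an equality.

Let $\bar x\in K$ have active set $J$. We call $\bar x$ *critical* if $f(\bar x)=\sum_{i\in J}\lambda_ia_i$ for some real multipliers $\lambda_i$. We call it *regular* if the $a_i$, $i\in J$, are linearly independent. A regular critical point is the solution exactly when $\lambda\ge0$.

The polytope is *simple* if all its points are regular. The problem is *nondegenerate* if $K$ is simple and no multiplier $\lambda_i$, $i\in J$, vanishes at any critical point. For $f(x)=M(x-c)$ and simple $K$, this holds for all $c$ outside finitely many hyperplanes. Indeed, the multiplier vector at the minimizer over the affine hull of a face is a surjective affine function of $c$.

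At a regular critical point we use the following notation. Let $N=\{h\mid a_i^Th=0,\ i\in J\}$, and let $P$ be the orthogonal projector onto $N$. Put

$$g=Pf(x),\qquad \rho=\|x-\bar x\|,\qquad Q_0=\sum_{i\notin J}a_ia_i^T/s_i(\bar x)^2.$$

Since $K$ is bounded, $Q^{-1}$ is bounded on $\operatorname{int}(K)$, and $PQ_0P$ is positive definite on $N$. Let $W$ be its inverse on $N$.

The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Constants never depend on the iterate or on the small parameter $\epsilon$ used below.

**Lemma 1** *For interior $x$ near a regular critical point $\bar x$, the following hold.*

*(a) $\alpha^2=(1+O(\rho))\big(\sum_{i\in J}\tilde\lambda_i^2s_i^2+g^TWg\big)$, where $\tilde\lambda_i=\lambda_i+O(\rho)$. In particular $\alpha=O(\rho)$.*

*(b) $\pi_i=O(\alpha\|d\|)$ for $i\notin J$. Both $Pd$ and $P(x-x^+)$ equal $\gamma g+O(\gamma\alpha\|d\|)$.*

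*(c) $d=O(\rho)$, $v=f(\bar x)+O(\rho)$, and $\pi_i=\lambda_i+O(\rho)$ for $i\in J$.*

*The constants in (a) and (b) are independent of $\gamma$.*

**Proof:** For $h\in R^n$ put $\eta_i=a_i^Th/s_i$, $i\in J$. Since $s_i\le\rho$ for $i\in J$, we have $h-Ph=O(\rho\|\eta\|)$. Therefore

$$h^TQh=(1+O(\rho))\big(\|\eta\|^2+(Ph)^TQ_0Ph\big).$$

Write $f=g+\sum_{i\in J}\tilde\lambda_ia_i$. Then $f^Th=\sum_{i\in J}\tilde\lambda_is_i\eta_i+g^TPh$. Maximizing this over $h^TQh\le1$ gives (a).

For $i\notin J$ the slack is bounded below, so $\pi_i=\alpha a_i^Td/s_i^2=O(\alpha\|d\|)$. Thus $Pv=O(\alpha\|d\|)$. Now (b) follows from $Pd=\gamma g-\gamma Pv$ and (4).

Finally, $|a_i^Td|\le s_i\le\rho$ for $i\in J$, and $Pd=O(\rho)$ by (a) and (b). Hence $d=O(\rho)$. The rest of (c) follows from $v=f-d/\gamma$ and regularity. ■

## 3. Convergence property

The sequence always has a limit, so the only question is whether the limit is the solution. The first lemma follows the usual pattern for affine scaling methods [3, 7].

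**Lemma 2** *Every step satisfies*

$$(6)\qquad F(x)-F(x^+)\ge\frac{\|d\|^2}{2\gamma}+\alpha\|z\|^2+\frac{\tau\|v\|^2}{2},$$

*and $\{x^k\}$ converges to a critical point.*

**Proof:** As $\gamma\le1/L$,

$$F(x)-F(x^+)\ge\frac{\|x-q\|^2-\|x^+-q\|^2}{2\gamma}.$$

Substituting $x-q=d+\gamma v$, $x^+-q=(\gamma-\tau)v$ and $d^Tv=\alpha\|z\|^2$ gives (6).

Since $F$, $\alpha$ and $\tau$ are bounded, $d$, $\alpha z$ and $\tau v$ tend to zero. Hence $x^{k+1}-x^k\to0$. Along a subsequence converging to a point $\bar x$, we have $\pi_i\to0$ for every $i$ inactive at $\bar x$. So $\bar x$ is critical.

By strict convexity, the relative interior of each face contains at most one critical point. A bounded sequence with vanishing steps and finitely many cluster points converges. ■

Put $\Pi_k=\prod_{j<k}(1-\theta_j)$ and $\ell=f(\bar x)^T(x-\bar x)$, where $\bar x$ is the limit.

**Lemma 3** *Suppose that $K$ is simple and that $\bar x$ is not the solution. Then:*

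*(a) $a_i^Ta_j>0$ for some distinct $i,j\in J$;*

*(b) $\sum_k\Pi_k/\alpha_k<\infty$;*

*(c) $0\le\ell^+\le\ell-\sum_{i\in J}\lambda_i\pi_is_i^2/\alpha\le\ell$ for all large $k$.*

**Proof:** Since $f(\bar x)\ne0$ and the steps vanish, only finitely many steps are full. By Lemma 1(c), $v\to f(\bar x)$, and eventually $\pi_i$ and $z_i$ have the sign of $\lambda_i$ whenever $\lambda_i\ne0$.

(a) Let $h=\sum_{\lambda_i<0}|\lambda_i|a_i\ne0$. If (a) were false, then $h^Tf(\bar x)\le-\|h\|^2$. Eventually $h^Tv<0$ and $h^Td<0$. By (4), the positive numbers $h^T(x^k-\bar x)$ would then increase, although they tend to zero.

(b) Take $i$ with $\lambda_i<0$. By (5) and the inequality $1/(1+|z_i|)\le1-|z_i|/2$,

$$\frac{\Pi_{k+1}}{s_i^{k+1}}\le\frac{\Pi_k}{s_i^k}-\frac{|\pi_i^k|}{2}\,\frac{\Pi_k}{\alpha_k}$$

for large $k$. Summation gives (b).

(c) We have $\ell^+=\ell-\sum_{i\in J}\lambda_i\pi_is_i^2/\alpha-\tau f(\bar x)^Tv$. Both subtracted terms are eventually nonnegative. Hence $\ell$ eventually decreases to its limit, which is zero. ■

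Two facets $i,j$ are adjacent if they meet in a face of dimension $n-2$. Their dihedral angle is obtuse if $a_i^Ta_j>0$.

**Proposition 1** *If $K$ has no obtuse dihedral angle, then $x^k\to x^*$ for any fractions $\theta_k\in[0,1)$.*

**Proof:** We first verify two classical properties of such polytopes (see [4]).

For $x\in K$ let $x'=x-s_i(x)a_i$. Then $s_i(x')=0$, and $s_j(x')\ge s_j(x)\ge0$ for every facet $j$ adjacent to $i$. These inequalities define facet $i$ within its hyperplane, so $x'\in K$. Taking $x$ in the relative interior of any facet $j\ne i$ gives $0\le s_j(x')=-s_i(x)a_i^Ta_j$. Thus $a_i^Ta_j\le0$ for all $i\ne j$.

Next suppose that $\sum_{i\in J}\mu_ia_i=0$, where $J$ is the active set of a point $\bar x$. The vector

$$h=\sum_{\mu_i>0}\mu_ia_i=\sum_{\mu_i<0}|\mu_i|a_i$$

satisfies $\|h\|^2\le0$. Multiplying both sums by $x^0-\bar x$ gives $\mu=0$. So $K$ is simple, and Lemma 3(a) excludes a wrong limit. ■

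**Proposition 2** *Let $f(x)=M(x-c)$ and $\theta_k=\theta\in(0,1)$. If the problem is nondegenerate and (2) holds, then $x^k\to x^*$.*

**Proof:** Suppose that the limit $\bar x$ is not the solution, and put $u=(\lambda_is_i)_{i\in J}$. Here $g=\beta P(x-\bar x)$. As no multiplier vanishes, Lemmas 1 and 3(c) give $\alpha\asymp\rho$ and, for large $k$,

$$\alpha^2=(1+O(\alpha))(\|u\|^2+g^TWg),$$

$$(7)\qquad 0\le\ell^+\le\ell-(1+O(\alpha))\frac{\|u\|^2}{\alpha},\qquad g^+=(1-\gamma\beta)g+O(\alpha^2).$$

In particular $\|u\|^2\le2\ell\alpha$, which yields $\alpha\le C(\ell+\|g\|)$. Since some $u_i$ is negative,

$$\ell=\sum_{i\in J} u_i\le\sqrt{|J|-1}\,\|u\|.$$

Let $V=\max\{\ell,R\|g\|\}$ with a large constant $R$. We claim that

$$(8)\qquad V^+\le(1-\theta)V+O(V^2).$$

The term $R\|g^+\|$ obeys this bound because $\theta\le\gamma\beta\le1$. It remains to bound $\ell^+$.

*case 1: $|J|=n$.* Then $g=0$, and (7) gives $\ell^+\le\ell-\|u\|+O(\alpha^2)\le(1-\theta)\ell+O(V^2)$.

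*case 2: $|J|<n$.* If $\ell\le(1-\theta)V$, we use $\ell^+\le\ell$. Otherwise

$$\|g\|\le\frac{\sqrt{n-2}\,\|u\|}{R(1-\theta)}.$$

For large $R$ and $k$, the decrease of $\ell$ in (7) is then at least $\sqrt{(n-2)/(n-1)}\,\|u\|\ge\theta\ell$.

This proves (8). Since $V_k\to0$, (8) shows first that $\sum V_k<\infty$, and then that $V_k=O((1-\theta)^k)$. Hence $\alpha_k=O(\Pi_k)$, contrary to Lemma 3(b). ■

## 4. Counterexamples

In this section $\theta_k=\theta\in(0,1)$. All the examples have an active constraint, numbered 0, with $\lambda_0<0$ and $a_0^Tf(\bar x)>0$. The ellipsoidal step moves away from this constraint, but it multiplies the slack only by $1+O(s_0/\alpha)$. The ratio test then multiplies the slack by $1-\theta$. If $\alpha$ decreases more slowly than that, the iterates never leave the constraint.

**Proposition 3** *Suppose that $K$ has an obtuse dihedral angle. There are $c\in R^n$ and $\bar x\in K$, with $\bar x$ different from the projection of $c$ onto $K$, that have the following property. For every $\theta$ there are a nonempty open set $U\subset\operatorname{int}(K)$ and $\bar\gamma>0$ such that, with $f(x)=x-c$, the iterates converge to $\bar x$ for all $x^0\in U$ and all $\gamma\le\bar\gamma$.*

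**Proof:** Let facets 0 and 1 be adjacent with $\kappa=a_0^Ta_1\in(0,1)$. Take $\bar x$ in the relative interior of their intersection, and choose $c$ so that

$$(9)\qquad f(\bar x)=a_1-\frac\kappa2a_0.$$

Then $\bar x$ is a regular critical point but not the solution. Moreover, $a_0^Tf(\bar x)=\kappa/2>0$ and $a_1^Tf(\bar x)=1-\kappa^2/2>0$.

Here $g=P(x-\bar x)$, and $N\ne\{0\}$ because $n\ge3$. For small $\epsilon>0$ put $\bar\gamma=\epsilon^2$ and

$$U=\{x\mid 0<s_0<\epsilon s_1,\quad s_1<\epsilon\|g\|,\quad\|g\|<\epsilon\}.$$

The constants in this proof are independent of $\gamma$. On $U$, Lemma 1(a) gives $\alpha\asymp\|g\|$. Since $d=O(\gamma)$, Lemma 1(b) gives

$$(10)\qquad(1-2\gamma)\|g\|\le\|g^+\|\le(1-\gamma/2)\|g\|$$

and $v=\pi_0a_0+\pi_1a_1+O(\epsilon)$. The vector $v=f-d/\gamma$ is bounded, so $\pi_0$ and $\pi_1$ are bounded. Thus $z_i=s_i\pi_i/\alpha=O(\epsilon)$ for $i=0,1$. We show that $x^+\in U$.

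*case 1: $q\in\operatorname{int}(K)$.* We have $a_0^Tf/s_0>a_1^Tf/s_1>2$. Hence $s_0^+/s_0<s_1^+/s_1<1-2\gamma$, and (10) shows that $x^+\in U$.

*case 2: $q\notin\operatorname{int}(K)$.* As $q$ is close to $\bar x$, either $s_0(q)\le0$ or $s_1(q)\le0$. In both cases $s_0=O(\gamma)$. Therefore $a_0^Td/\gamma=s_0z_0/\gamma=O(\epsilon)$, and $a_0^Tv=\kappa/2+O(\epsilon)$. Multiplying $f=d/\gamma+v$ by $a_1-\kappa a_0$ gives

$$z_1\Big(\frac{s_1}{\gamma}+(1-\kappa^2)\frac{\alpha}{s_1}\Big)=1-\kappa^2+O(\epsilon).$$

Consequently

$$z_1\ge C^{-1}\min\{\gamma/s_1,\ s_1/\alpha\}>0,\qquad a_1^Tv=\kappa a_0^Tv+(1-\kappa^2)\pi_1+O(\epsilon)>0.$$

The ratio of constraint 0 in (5) is $O(\epsilon s_1)$, and all other ratios are at least $s_1/C$. So constraint 0 is blocking, and

$$s_0^+/s_0=1-\theta+O(\epsilon),\qquad 1-O(\epsilon)\le s_1^+/s_1\le1-z_1.$$

For small $\epsilon$ this gives $s_0^+<\epsilon s_1^+$. If $s_1<\epsilon\|g\|/2$, then $s_1^+<\epsilon\|g^+\|$ by (10). Otherwise $z_1\ge C^{-1}\min\{\gamma/\epsilon^2,\epsilon\}\ge2\gamma$, and the same conclusion follows.

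Thus the iterates stay in $U$, and (10) shows that they converge to $\bar x$. ■

To reach the exact threshold (2), we examine the rays along which the iterates can approach $\bar x$. Let $f(x)=M(x-c)$, and let $\bar x$ be a regular critical point with

$$(11)\qquad J=\{0,1,\dots,p\},\quad\lambda_0<0<\lambda_1,\dots,\lambda_p,\quad a_0^Tf(\bar x)>0,\quad PMP=\beta P.$$

Let $e_0,\dots,e_p$ be the basis of $N^\perp$ dual to $a_0,\dots,a_p$. Put $B_i=PMe_i/\lambda_i$ and $B=\sum_{i=1}^pB_i$.

**Lemma 4** *Assume (11). Suppose that $h\in N$ and $r$ satisfy*

$$(12)\qquad r=(p+h^TWh)^{-1/2}<\theta,\qquad(\gamma\beta-r)h+rB=0.$$

*Suppose also that each of the numbers*

$$(13)\qquad1-2r\ \ (\text{if }p\ge2),\qquad1-\gamma\beta(2-pr^2)\ \ (\text{if }\dim N\ge1),\qquad1-\gamma\beta\ \ (\text{if }\dim N\ge2)$$

*has modulus less than $1-r$. Then the iterates converge to $\bar x$ from a nonempty open set of starting points.*

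**Proof:** Put $u=(\lambda_is_i)_{i=1}^p$ and $\xi=(u,g)$. Since

$$g=\beta P(x-\bar x)+\sum_{i=0}^ps_iPMe_i,$$

the pair $(s_0,\xi)$ is a system of linear coordinates centered at $\bar x$. With $\hat\alpha=(\|u\|^2+g^TWg)^{1/2}$, define the positively homogeneous map

$$\Phi(u,g)=\Big(\big(u_i-u_i^2/\hat\alpha\big)_{i=1}^p,\ \ (1-\gamma\beta)g-\sum_{i=1}^pB_iu_i^2/\hat\alpha\Big).$$

Let $\mathbf 1$ be the vector of ones and $\xi^*=(\mathbf 1,h)$. By (12), $\Phi(\xi^*)=(1-r)\xi^*$. So $\xi^*$ is an eigenvector of $T=\Phi'(\xi^*)$ with eigenvalue $1-r$.

We compute the other eigenvalues. The subspace on which all $u_i$ are equal is invariant, and $T$ acts on the quotient by this subspace as multiplication by $1-2r$. Within the subspace, the identity $r(h-B)=\gamma\beta h$ gives

$$T(0,w)\equiv\big(0,\ (1-\gamma\beta)w-\gamma\beta r^2(h^TWw)h\big)\pmod{\xi^*}.$$

Since $r^2h^TWh=1-pr^2$, the remaining eigenvalues are those listed in (13). Hence $\xi^*$ has a $T$-invariant complement $X$, with a norm in which $\|T|_X\|<1-r$.

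Let $\Omega$ be the set of points with

$$\xi=t(\xi^*+\eta),\qquad\eta\in X,\quad\|\eta\|\le\epsilon,\qquad0<t\le\epsilon^2,\qquad0<s_0\le\epsilon^2t.$$

For small $\epsilon$, the set $\Omega$ lies in $\operatorname{int}(K)$ and has nonempty interior. On $\Omega$ we have $\rho=O(t)$ and $s_0(q)<0$. By Lemma 1,

$$\alpha=(1+O(\epsilon^2))\hat\alpha,\qquad z_0=O(\epsilon^2),\qquad z_i=u_i/\hat\alpha+O(\epsilon^2)=r+O(\epsilon)\quad(1\le i\le p).$$

The ratio of constraint 0 in (5) is $O(\epsilon^2t)$. All other ratios are at least $t/C$, since $r<1$. Thus constraint 0 is blocking and $\tau=O(\epsilon^2t)$. By (4) and Lemma 1(b), $\xi^+=\Phi(\xi)+O(\epsilon^2t)$. Expanding $\Phi$ at $\xi^*$, we obtain

$$(14)\qquad t^+=(1-r+O(\epsilon^2))t,\qquad\eta^+=\frac{T\eta}{1-r}+O(\epsilon^2),\qquad s_0^+=(1-\theta+O(\epsilon^2))s_0.$$

As $r<\theta$, the set $\Omega$ is invariant for small $\epsilon$, and $t\to0$. ■

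**Proposition 4** *Let $M$ be symmetric positive definite and $\gamma\le1/\|M\|$. If (2) fails, there is a nondegenerate problem on a simplex, with $f(x)=M(x-c)$, for which some starting point leads to a limit other than the solution. Such starting points fill a nonempty open set, except possibly when $n=3$, $M=\beta I$ and $\gamma\beta\ge1/\sqrt2$.*

**Proof:** We shall take $N$ to be $\{0\}$ or a line, with $p=n-1-\dim N$. Choose a basis of unit vectors $a_0,\dots,a_p$ of $N^\perp$ with $a_0^Ta_i>0$ for all $i$. Complete the inequalities $a_i^Tx\ge0$ to a simplex by one or two inequalities that are strict at $\bar x=0$.

For any positive $\lambda_1,\dots,\lambda_p$, choose $\lambda_0<0$ close to zero and put $c=-M^{-1}\sum\lambda_ia_i$. Then (11) holds. One of the following cases applies.

*case 1: $M=\beta I$, $\gamma\beta<1/\sqrt{n-1}$ and $\theta>\gamma\beta$.* Let $N$ be a line. Then $B=0$ and $p=n-2$. Put $r=\gamma\beta$. As $pr^2<1$, there is an $h$ satisfying (12).

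If $p\ge2$, then $r<2/3$, so $|1-2r|<1-r$. The second number in (13) is $1-2r+pr^3$, which is less than $1-r$. It exceeds $-(1-r)$ because

$$2-3r+pr^3\ge(1-r)^2(2+r)>0.$$

So Lemma 4 applies.

*case 2: $M=\beta I$ and $\theta>1/\sqrt{n-1}$.* Let $N=\{0\}$, so that $r=1/\sqrt{n-1}$. If $n\ge4$, then $r<2/3$ and Lemma 4 applies.

If $n=3$, take $X=\operatorname{span}\{(1,-1)\}$ and regard $\eta$ as a scalar. The derivation of (14) remains valid and gives $\eta^+=-\sqrt2\,\eta+O(\epsilon^2)$. The iteration is continuous on $\Omega$, and it preserves all the inequalities defining $\Omega$ except $|\eta|\le\epsilon$.

Start with a segment in $\Omega$ along which $\eta$ runs from $-\epsilon$ to $\epsilon$. The intermediate value theorem gives nested closed subsegments such that, on the $k$th one, $x^0,\dots,x^k\in\Omega$ and $\eta_k$ takes the values $\pm\epsilon$ at the two ends. The orbit of a point in their intersection stays in $\Omega$ and converges to $\bar x$.

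*case 3: $M$ is not a multiple of $I$.* Let $N$ be spanned by a unit vector $w$ that is not an eigenvector of $M$. Then $\beta=w^TMw<\|M\|$, so $\gamma\beta<1$.

Choose $a_0$ not parallel to the nonzero vector $(I-P)Mw$. Then $PMe_i\ne0$ for some $i\ge1$, so the multipliers can be chosen with $B\ne0$. With $h=-rB/(\gamma\beta-r)$, the equations in (12) reduce to

$$(15)\qquad pr^2+\frac{r^4\,B^TWB}{(\gamma\beta-r)^2}=1.$$

The left side increases from $0$ to $\infty$ on $(0,\gamma\beta)$. Multiply all the multipliers by a positive factor tending to zero. This preserves (11) and sends $B^TWB$ to infinity, so the root $r$ tends to zero. For small $r$ we have $r<\theta$, and the conditions on (13) hold because $0<\gamma\beta<1$. So Lemma 4 applies.

In each case the hypotheses persist under small changes of $c$, with $\bar x$, $h$ and $r$ varying continuously. We may therefore choose $c$ so that the problem is nondegenerate. ■

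The last case also shows that, on a given polytope with an obtuse angle, no tuning of $\gamma$ and $\theta$ protects all well-conditioned problems.

**Proposition 5** *Suppose that $K$ has an obtuse dihedral angle, and let $0<\nu<1/2$. There is a symmetric $M$ with eigenvalues in $[1-2\nu,1]$ such that, for every $\gamma\le1$ and every $\theta$, some problem with $f(x)=M(x-c)$ has a nonempty open set of starting points leading to a wrong limit.*

**Proof:** Take $\bar x$, $a_0$ and $a_1$ as in Proposition 3, so that $p=1$. With a unit vector $w\in N$ and $e=e_1/\|e_1\|$, put

$$M=(1-\nu)I+\nu(we^T+ew^T).$$

Then $PMP=(1-\nu)P$ and $PMe_1\ne0$. Choose $c$ so that $f(\bar x)$ is a small positive multiple of the vector in (9). The root of (15) is then small, and Lemma 4 applies as in case 3. ■

## 5. A practical version with diminishing fractions

We now let the fraction decrease with $k$. In view of Lemma 3(b), what matters is how slowly $\alpha_k$ can tend to zero. The next proof sums the decrements of $\sqrt{F-F(\bar x)}$, as in arguments of Łojasiewicz type (see Absil, Mahony and Andrews [1]). Zero multipliers are allowed.

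**Lemma 5** *Let $K$ be simple and let $\bar x$ be the limit of the iterates. For any fractions,*

$$\|x^k-\bar x\|=O(k^{-2}),\qquad\sum_{j\ge k}\alpha_j=O(k^{-2}).$$

**Proof:** Put

$$\delta=F(x)-F(\bar x),\qquad\Delta=\delta-\delta^+,\qquad D=\sqrt\delta-\sqrt{\delta^+}.$$

We consider only large $k$. Then $\ell\ge0$, either because $\bar x$ is the solution or by Lemma 3(c). Strong convexity gives $\rho^2\le2\delta/\sigma$. If some $\delta_k$ vanishes, then $x^k=\bar x$ is interior, $f(x^k)=0$, and the assertion is trivial. So assume $\delta>0$, and note that $\Delta\le2\sqrt\delta\,D$.

By convexity,

$$\delta\le f^T(x-\bar x)=\frac{d^T(x-\bar x)}{\gamma}+\alpha\sum_iz_i\Big(1-\frac{s_i(\bar x)}{s_i}\Big)\le C\big(\sqrt\delta\,\|d\|+\alpha\|z\|\big).$$

Since $\|d\|^2\le\gamma\alpha\|z\|$ by (3), it follows that $\delta\le C\alpha\|z\|$. Together with (6), this gives

$$(16)\qquad\delta\|z\|\le C\Delta,\qquad\delta^2/\alpha\le C\Delta.$$

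The first of these inequalities yields $\|(I-P)d\|\le C\rho\|z\|\le CD$. Also $\delta\le\rho\|f\|$, so $\sqrt\delta\le C(\|d\|+\|v\|)$. By (6), $\sqrt\delta\,\tau\|v\|\le C\Delta$. Thus

$$\|(I-P)(x^+-x)\|\le CD.$$

Let $H$ be the mean of $\nabla^2F$ on the segment from $x$ to $x^+$. Then $g^+=g+PH(x^+-x)$, and $\|I-\gamma PHP\|\le1-\gamma\sigma$ on $N$. Lemma 1(b) therefore gives

$$(17)\qquad\|g^+\|\le(1-\gamma\sigma)\|g\|+o(\alpha)+CD.$$

Taking the $Q^{-1}$-norm of $f=d/\gamma+\alpha Qd$, we get

$$\alpha\le C\|d\|+\alpha\|z\|\le C\|d\|+\alpha/2+\Delta/2.$$

Moreover $\|d\|\le\gamma\|g\|+o(\alpha)+CD$. Hence $\alpha\le C(\|g\|+D)$, and (17) becomes $\|g^+\|\le(1-\gamma\sigma/2)\|g\|+CD$. Summation gives

$$(18)\qquad\sum_{j\ge k}\alpha_j\le C\big(\|g_k\|+\sqrt{\delta_k}\big)\le C\sqrt{\delta_k}.$$

Suppose that $m$ consecutive indices have $t/2<\delta_j\le t$. Summing over these indices and using (16), (18) and the Cauchy–Schwarz inequality,

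$$t\ge\sum\Delta_j\ge C^{-1}t^2\sum\frac1{\alpha_j}\ge C^{-1}t^{3/2}m^2.$$

So $m\le Ct^{-1/4}$. Adding these bounds over dyadic values of $t$ gives $k\le C\delta_k^{-1/4}$. Both assertions follow. ■

**Proposition 6** *If $K$ is simple and $\theta_k\le4/k$ for all large $k$, then $\|x^k-x^*\|=O(k^{-2})$.*

**Proof:** We have $\Pi_k\ge C^{-1}k^{-4}$. By Lemma 5,

$$\sum_{j=k}^{2k-1}\frac{\Pi_j}{\alpha_j}\ge C^{-1}k^{-4}\,\frac{k^2}{\sum_{j\ge k}\alpha_j}\ge C^{-1}$$

for all large $k$. Lemma 3(b) thus excludes a wrong limit, and Lemma 5 gives the rate. ■

In particular, the original version solves every example of Section 4 whose polytope is simple. The failures there are caused by the ratio test alone. We finally show that both numbers in Proposition 6 are best possible.

**Proposition 7** *There are two strongly convex quadratic problems with $L=1$, the first on a box in $R^3$ and the second on a simple polytope in $R^4$, such that the following hold for each $\gamma\in(0,1]$.*

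*(a) In the first problem, for any fractions, $\|x^k-x^*\|\asymp k^{-2}$ from a nonempty open set of starting points.*

*(b) In the second problem, if all $\theta_k>0$ and $\liminf k\theta_k>4$, a nonempty open set of starting points leads to a wrong limit.*

*The open sets may depend on $\gamma$ and on the fractions.*

**Proof:** With variables $x=(x',s_2,w)$, let

$$K=K'\times[0,1]\times[-1,1],\qquad F=\tfrac12\|x'-c'\|^2+\tfrac14(s_2^2-s_2w+w^2).$$

For (a), take $K'=[0,1]$, $c'=-1$ and $s_1=x'$, and put $b=5$. For (b), let $K'$ be a triangle whose sides 0 and 1 meet at the origin in an obtuse angle. Choose $c'$ according to (9), and fix numbers $4<b<b'<\liminf k\theta_k$.

In both problems $\bar x=0$ is a regular critical point with $\lambda_1=1$, $\lambda_2=0$ and $a_1^Tf(\bar x)>0$. It is the solution in (a), but not in (b). The space $N$ is the $w$-axis, $W=1/2$, and $g=w/2-s_2/4$.

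Introduce $t,h,\zeta$ and the abbreviations $h_*,\omega$ by

$$s_2=t^2,\qquad g=ht^3,\qquad s_1=\tfrac3{16}\zeta t^4,\qquad h_*=\Big(\frac{3\sqrt2}{16\gamma}\Big)^{1/2},\qquad\omega=\gamma h_*t.$$

Consider the open set

$$(19)\qquad0<t<\epsilon^2,\qquad|h-h_*|<\epsilon,\qquad0<\zeta<b,$$

with the further condition $0<s_0<\epsilon s_1$ in (b). We show by induction that, for small $\epsilon$, the iterates stay in this set.

In the set we have $\rho=O(t^2)$ and $s_1(q)<0$, so no step is full. By (5), $\tau=O(s_1)=O(t^4)$. Lemma 1(a) gives $\alpha=(1+O(t^2))g/\sqrt2$. The $s_2$-component of $f=d/\gamma+v$ reads

$$\tfrac38s_2-\tfrac12g=\pi_2\Big(1+\frac{s_2^2}{\gamma\alpha}\Big)+O(t^5).$$

Hence $\pi_2=\frac38t^2(1+O(t))$. Since also $\pi_1=1+O(t^2)$, we obtain

$$z_2=\frac{2\gamma h_*^2}{h}\,t\,(1+O(t)),\qquad z_1=(1+O(\epsilon))\zeta\omega.$$

By (4) and Lemma 1(b),

$$s_2^+=s_2(1-z_2)+O(t^4),\qquad w^+=w-\gamma g+O(t^5),\qquad s_1^+\le s_1(1-z_1).$$

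In the new variables these relations become

$$(20)\qquad\frac1{\omega^+}=\frac1\omega+1+O(\epsilon),$$

$$h^+=\Big(1-\frac\gamma2\Big)h+\frac{\gamma h_*^2}{2h}+O(t),\qquad\zeta^+\le\zeta\big(1+(4-\zeta+O(\epsilon))\omega\big).$$

Thus $t$ decreases, and $|h^+-h_*|\le(1-\gamma)\epsilon+O(\epsilon^2)<\epsilon$. The variable $\zeta$ decreases when $\zeta\ge(4+b)/2$, and otherwise grows by at most $O(\epsilon^2)$. So (19) is preserved.

In (b), constraint 0 is blocking because $s_0<\epsilon s_1$ and $a_0^Tv=\kappa/2+O(t^2)$. Hence $\tau=O(\theta_ks_0)$, and

$$\frac{s_0^+}{s_0}=(1-\theta_k)(1+O(\epsilon\omega)),\qquad\frac{s_1^+}{s_1}\ge1-(b+O(\epsilon))\omega-O(\epsilon\theta_k).$$

By (19) and (20), $\omega_k=O(\epsilon^2)$, and $\omega_k\le(1+O(\epsilon))/k$ for $k\ge1$. For small $\epsilon$, the assumptions on the fractions therefore give $\theta_k\ge b'\omega_k$ at every step. As $b'>b$, we get $s_0^+/s_0<s_1^+/s_1$, which completes the induction.

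In both problems (20) now gives $t_k\asymp1/k$. Since $\rho\asymp t^2$, we conclude that $\|x^k-\bar x\|\asymp k^{-2}$. ■
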